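# Tight Approximation Guarantees for Discrete Adversarial Attacks on Text Classifiers with Overlapping Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei et al. cast word-substitution attacks as submodular maximization and stated a $1-1/e$ guarantee for two classifiers. One is a convolutional network whose windows do not overlap and whose filter responses no substitution can lower. The other is a recurrent network with one hidden unit. We remove these three restrictions. For arbitrary features on windows of $h$ words, followed by max pooling and a concave network with non-negative weights, we obtain the ratio $1-1/e-\varepsilon$. For fixed $\varepsilon$, the running time is $k^{O(h/\varepsilon)}$ times a polynomial, where $k$ is the number of choices per word. Both the ratio and the order of the exponent are optimal under the randomized Exponential Time Hypothesis. For one-layer convolutional networks, the ratio $1-1/e$ itself is attainable in polynomial time if and only if the windows do not overlap. We also show that the original convolutional theorem is false as stated, and that the one-unit recurrent network can be attacked optimally.

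## 1 Introduction

A word-substitution attack replaces a few words of a document by paraphrases in order to raise a classifier's score for a target label. Lei, Wu, Chen, Dimakis, Dhillon and Witbrock [1] explained the success of greedy attacks through submodularity. Their result for word-level convolutional networks (W-CNNs) makes three assumptions:

- **(A1)** The windows do not overlap.
- **(A2)** The output weights are non-negative.
- **(A3)** No substitution lowers the response of any filter.

Their result for recurrent networks (RNNs) requires a one-dimensional hidden state, positive recurrent and output weights, and a non-decreasing concave activation.

Two obstacles stand in the way of a broader theory. First, words in one window can be complements, since a filter may fire only when two of them change together. This destroys submodularity even under (A1)–(A3). Second, the standard W-CNN [2] has stride one, so overlapping windows link these interactions across the whole document.

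We overcome both by measuring diminishing returns over the contents of windows, rather than over attacked positions. Our contributions are the following.

We give a $(1-1/e-\varepsilon)$-approximation that needs neither (A1) nor (A3) (Theorem 1). It covers convolutional feature extractors of any depth, with arbitrary weights and activations. It also covers concave RNNs of any hidden dimension with non-negative recurrent and output weights.

We prove a matching lower bound (Theorem 2). Once windows overlap, the ratio $1-1/e-\varepsilon$ requires time $N^{\Omega(1/\varepsilon)}$ on inputs of size $N$, assuming the Exponential Time Hypothesis (ETH). Thus polynomial-time attacks can approach $1-1/e$ but cannot reach it.

We also settle the two original settings. For disjoint windows, greedy can be arbitrarily bad, but another algorithm achieves $1-1/e$ without (A3). For the one-unit RNN, a dynamic program is exact.

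| Classifier | Lei et al. [1] | This paper |
|---|---|---|
| W-CNN with (A2), overlapping windows | no guarantee | $1-1/e-\varepsilon$, optimal time $N^{\Theta(1/\varepsilon)}$ |
| Deep CNN with (A2) | no guarantee | $1-1/e-\varepsilon$ |
| W-CNN with (A1), (A2) | $1-1/e$ stated under (A3) | $1-1/e$ without (A3) |
| Non-negative concave RNN, any dimension | no guarantee | $1-1/e-\varepsilon$ |
| One-unit RNN | $1-1/e$ | exact, for weights of any sign |

*Table 1: Approximation ratios for a fixed window size.*

## 2 Related Work

The closest work is [1], whose problem formulation we adopt. Later guarantees apply to wider classes of classifiers, but they depend on the instance. Wang et al. [3] use weak submodularity to relate the quality of an attack to the regularity of the classifier. Bao et al. [4] analyze greedy search under a smoothness condition. Liu et al. [5] observe that submodularity fails for BERT, and they bound the performance of local search in terms of a submodularity index. Our ratio does not depend on such parameters. In exchange, we need white-box access and a sign condition after the pooling layer.

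Our algorithms use established tools: shifting [6, 7], continuous greedy [8], partial enumeration [9], color coding [10], and the linear relaxation of coverage [11]. The ratio $1-1/e-\varepsilon$ for a matroid together with knapsack constraints is due to Chekuri, Vondrák and Zenklusen [12]. We prove the special case we need with a running time that preserves the exponent $O(h/\varepsilon)$. The closure properties behind Claim 1 are those of deep submodular functions [13]. Dynamic programs over position and budget, like the one in Proposition 4, have been used to certify LSTMs [14].

Feige [15] showed that maximum coverage is hard to approximate above $1-1/e$, and we use his partition systems. Running-time lower bounds for coverage, parameterized by the number of chosen sets, appear in [16, 17]. Those results necessarily concern ratios above $1-1/e$, whereas Theorem 2 concerns ratios below it. Our proof also uses an elementary case of the row-versus-column test for Reed–Solomon codes [18]. To our knowledge, neither the guarantee for overlapping windows nor its lower bound was known.

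## 3 Preliminary

**Input and Transformations.** A document has $n$ words, and each word has at most $k-1$ replacements, where $k\ge2$. A vector $\mathbf l\in\{0,\dots,k-1\}^n$ selects a word for every position, with $0$ denoting the original. We write $C(\mathbf l)$ for the resulting score of the target label.

**Windows and Patterns.** A window $W_i$ is an interval of at most $h$ positions. A *pattern* is a pair $(i,p)$, where $p$ selects a word for each position of $W_i$. The patterns present in $\mathbf l$ form the set $\Pi(\mathbf l)=\{(i,\mathbf l|_{W_i})\}_i$.

**W-CNN.** With window size $h$ and stride $s$, the $i$-th window starts at position $s(i-1)+1$. Let $\mathbf v_{W_i}(\mathbf l)$ be the concatenation of its word embeddings. The model of [1] is
$$C(\mathbf l)=b'+\sum_j w'_j\max_i\phi\big(\mathbf w_j^\top\mathbf v_{W_i}(\mathbf l)+b_j\big),\tag{1}$$
with $\phi$ non-decreasing. Assumption (A1) means $s\ge h$, and (A2) means $w'_j\ge0$ for all $j$. Assumption (A3) means that no replacement lowers a word's inner product with any of the $h$ slots of any filter.

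**Computation.** We write $N$ for the total size of the network, document, replacements and embeddings. Feature values are assumed to be rationals computable in polynomial time. Each gate after the pooling layer is evaluated at unit cost.

### 3.1 Problem Setup

**Problem 1.** Given a budget $m$, maximize $C(\mathbf l)$ subject to $\|\mathbf l\|_0\le m$. Denote the optimum by $\mathrm{OPT}$.

The set function studied in [1] is $f(S)=\max\{C(\mathbf l):\operatorname{supp}(\mathbf l)\subseteq S\}$. Recall that $F$ is *submodular* if $F(X\cup\{o\})-F(X)\ge F(X'\cup\{o\})-F(X')$ whenever $X\subseteq X'$ and $o\notin X'$.

## 4 Theoretical Analysis

We begin with the reason a new analysis is needed. Complete proofs of all statements are in the appendix.

**Proposition 1.** *There are ReLU W-CNNs satisfying (A1)–(A3) for which $f$ is not submodular, both with $h=k=2$ and with $h=1$, $k=3$. In the first case, greedy can obtain an arbitrarily small fraction of $\mathrm{OPT}$.*

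Hence Theorem 1 of [1] does not hold as stated.

### 4.1 Unifying the Models via Local Submodularity

**Definition 1.** A classifier is *$h$-locally submodular with baseline $B$* if, for a given list of at most $N$ windows,
$$C(\mathbf l)=B+F(\Pi(\mathbf l))\quad\text{for all }\mathbf l.$$
Here $F$ is a monotone submodular function on sets of patterns, $F(\emptyset)=0$, and $F$ can be evaluated in time $\mathrm{poly}(N,k^h)$. A feasible attack $\mathbf l$ has *ratio* $\alpha$ if
$$C(\mathbf l)-B\ge\alpha(\mathrm{OPT}-B).$$
For randomized attacks, we take the expectation of the left side.

**Definition 2.** A *pooled concave network* has three stages.

1. Each feature $z_j$ is an arbitrary function of the words in one window.
2. Each pooling unit computes $\hat c_u=\max_{j\in I_u}z_j$ for a nonempty set $I_u$, possibly a singleton.
3. The head is an acyclic network on the pooling units. It has non-negative weights, arbitrary biases, and non-decreasing concave activations, which may be the identity.

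The *floor* of unit $u$ is $\beta_u=\max_{j\in I_u}\min_p z_j(p)$. The baseline $B$ is the output of the head when every unit is at its floor.

**Claim 1.** *Every pooled concave network is $h$-locally submodular with this baseline.*

A W-CNN with (A2) is a pooled concave network with a linear head. If (A3) also holds, then $B=C(\mathbf 0)$, so the ratio measures the gain over the clean document. Whenever $B\ge0$, ratio $\alpha$ also gives $C(\mathbf l)\ge\alpha\,\mathrm{OPT}$. This is the case, for example, with ReLU features and $b'\ge0$.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$, there is a randomized attack with ratio $1-1/e-\varepsilon$ on all $h$-locally submodular classifiers. It always respects the budget, and it runs in time*
$$2^{O(\varepsilon^{-3}\log(1/\varepsilon))}\;k^{O(h/\varepsilon)}\;N^{O(1)}.$$

The proof cuts the document into blocks of $O(h/\varepsilon)$ words. For some placement of the cuts, ignoring the cut windows loses only an $O(\varepsilon)$ fraction of the value. The remaining objective is submodular in whole rewritings of blocks, however the words inside a block interact.

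The next proposition follows from classical hardness results. It shows that the ratio cannot be raised and that the sign condition cannot be dropped from Definition 2.

**Proposition 2.** *Unless $\mathrm P=\mathrm{NP}$, the following hold for ReLU W-CNNs with $h=s=1$ and $k=2$.*

*(a) No polynomial-time attack has a constant ratio above $1-1/e$, even under (A1)–(A3).*

*(b) Without (A2) and (A3), no polynomial-time attack guarantees $C(\mathbf l)\ge\alpha\,\mathrm{OPT}$ for a constant $\alpha>0$, even if $C\ge0$ everywhere.*

### 4.2 Tight Guarantees for Neural Text Classifiers

#### 4.2.1 W-CNN

Overlap makes the loss of $\varepsilon$ in Theorem 1 unavoidable.

**Theorem 2.** *Assume ETH. There are absolute constants $c,\varepsilon_0>0$ such that the following hold for every fixed $h\ge2$ and $\varepsilon\in(0,\varepsilon_0]$.*

*(a) For every stride $s<h$, no attack running in time $O(N^{c/\varepsilon})$ has ratio $1-1/e-\varepsilon$ on all ReLU W-CNNs satisfying (A2) and (A3).*

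*(b) No attack running in time $O((k^hN)^{c/\varepsilon})$ has that ratio on all ReLU networks with two convolutional layers, receptive field $h$, max pooling and (A2).*

*Both statements hold even for $m=n$ and $B=C(\mathbf 0)=0$. Under randomized ETH, they hold for randomized attacks.*

The proof encodes one formula twice. An outer encoding in the style of Feige holds an attacker to about $1-e^{-t}$, where $t$ is the total mass that the segments of the document cover. An inner encoding makes each segment, of length $\Theta(1/\varepsilon)$, lose an $\Omega(\varepsilon)$ fraction of its mass if the formula is unsatisfiable. The attacker might evade this loss by changing the outer label within a segment. Overlap penalizes that move, because the window spanning the change then almost never fires.

For disjoint windows, the ratio stated in [1] can be recovered by a different algorithm.

**Proposition 3.** *For W-CNNs satisfying (A1) and (A2), a deterministic attack has ratio $1-1/e$ and runs in time $N^{O(h^3)}$.*

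Combining the three results gives a dichotomy.

**Corollary 1.** *Assume randomized ETH, fix $h$ and $s$, and consider W-CNNs with (A2). The ratio $1-1/e$ is attainable in polynomial time if and only if $s\ge h$. If $s<h$, the best exponent of $N$ for the ratio $1-1/e-\varepsilon$ is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

#### 4.2.2 Recurrent Neural Networks

Consider the network
$$\mathbf h_t=\phi(\mathbf A\mathbf h_{t-1}+\mathbf M\mathbf v_t+\mathbf b),\qquad C=\mathbf y^\top\mathbf h_n,\tag{2}$$
where $\mathbf v_t$ embeds the $t$-th word, $\mathbf h_0$ is fixed, and $\phi$ acts coordinatewise.

**Proposition 4.** *(a) Suppose $\mathbf A$ and $\mathbf y$ are entrywise non-negative and $\phi$ is non-decreasing and concave. In any hidden dimension, the ratio $1-1/e-\varepsilon$ is attainable in time $2^{O(\varepsilon^{-3}\log(1/\varepsilon))}N^{O(1)}$. Every constant ratio above $1-1/e$ is NP-hard.*

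*(b) Suppose the hidden state is one-dimensional and $\phi$ is monotone. For weights of any sign, Problem 1 can be solved exactly in $O(n(m+1)k)$ steps once the possible values of $\mathbf M\mathbf v_t$ are computed.*

## 5 Adversarial Examples via Shifted Blocks

A *selection instance* consists of options divided into classes, costs $c_o\ge0$, a budget $M$, and a monotone submodular function $G$ with $G(\emptyset)=0$. A set is feasible if it has at most one option per class and total cost at most $M$. We write $G^*$ for the optimum. Let $\gamma=1/\lceil6/\varepsilon\rceil$.

### 5.1 From Words to Blocks

**Algorithm 1: Shifted Block Attack**

1. Set $L=1+(h-1)/\gamma$. Run steps 2–5 for each $\tau\in\{0,\dots,L-1\}$.
2. Cut the document after every position congruent to $\tau$ modulo $L$.
3. Make one class per block. Its options are all rewritings of the block, including the unchanged one. The cost of an option is its number of replaced words.
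4. For an option $o$, let $\Pi(o)$ be the patterns it induces on the windows contained in its block. Set $G(X)=F(\bigcup_{o\in X}\Pi(o))$ and $M=m$.
5. Run Algorithm 2, apply the selected rewritings, and leave the other blocks unchanged.
6. Return the best attack found.

### 5.2 Meeting the Budget

The usual way to handle a budget is to enumerate $\mathrm{poly}(1/\gamma)$ important options. That would spoil the exponent in Theorem 1, so we enumerate only their hash values and costs.

**Algorithm 2: Budgeted Selection** (for costs in $\{0,\dots,L\}$)

1. Set $r=\gamma^{-3}$ and $R=\gamma^{-4}$. Take a polynomial-size family of hash functions from the classes to $R$ buckets, in which any two classes collide with probability at most $1/R$ [19].
2. Run steps 3–5 for every hash function, every set $J$ of at most $r$ buckets, and all caps $\kappa_j\in\{0,\dots,L\}$, $j\in J$, with $M'=M-\sum_{j\in J}\kappa_j\ge0$.
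3. For each $j\in J$, merge the classes in bucket $j$. Keep their options of cost at most $\kappa_j$, and reset these costs to zero.
4. In every other class, keep the options of cost at most $\gamma^2M'$.
5. Solve this instance with budget $M'$ by continuous greedy, rounding and trimming (Lemma 2).
6. Return the best set found.

## 6 Conclusion

Submodularity over window contents extends the attack guarantee of [1] to overlapping windows, deep feature extractors, arbitrary substitutions and multi-dimensional recurrent states. The cost of overlap is an arbitrarily small loss in the ratio, and we have determined the order of the exponent needed for each such loss. These are worst-case results. The constants in our algorithms are large, and we have not evaluated them empirically. It remains open to find natural conditions under which heads with weights of both signs admit a constant ratio.

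## A Proofs

### A.1 Proof of Proposition 1

In both examples, the original words have embedding zero and $b'=0$.

For the first example, take $n=4$ and $h=s=k=m=2$. The replacements of words 1 and 2 have embedding $\mathbf e_1$, and those of words 3 and 4 have embedding $\mathbf e_2$. Use the filter $(\mathbf e_1,\mathbf e_1)$ with bias $-1$ and output weight $1$. Use also the filter $(\mathbf e_2,\mathbf e_2)$ with bias $0$ and output weight $\delta\in(0,1/2)$. Then
$$C(\mathbf l)=l_1l_2+\delta(l_3+l_4).$$
We have $f(\emptyset)=f(\{1\})=f(\{2\})=0$ and $f(\{1,2\})=1$, so $f$ is not submodular. Greedy selects positions 3 and 4 and obtains $2\delta$, whereas $\mathrm{OPT}=1$.

For the second example, take $n=3$ and $h=s=1$. Use the filters $\mathbf e_1,\mathbf e_2,\mathbf e_3$ with zero biases and unit output weights. Word 1 may become $\mathbf e_1$ or $\mathbf e_2+\mathbf e_3$, word 2 may become $\mathbf e_2$, and word 3 may become $\mathbf e_3$. Then $f(\{1\})=f(\{1,2\})=f(\{1,3\})=2$ and $f(\{1,2,3\})=3$, which violates submodularity. ∎

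### A.2 Proof of Claim 1

Let $i(j)$ be the window of feature $j$. For a set $X$ of patterns, define
$$F_u(X)=\max\Big(\{\beta_u\}\cup\{z_j(p):j\in I_u,\ (i(j),p)\in X\}\Big).$$
This function is monotone and submodular, and $F_u(\emptyset)=\beta_u$. Since $\hat c_u(\mathbf l)\ge\beta_u$ always holds, we have $F_u(\Pi(\mathbf l))=\hat c_u(\mathbf l)$.

Non-negative combinations and added constants preserve monotone submodularity. So does composition with a non-decreasing concave $\phi$. Indeed, let $g$ be monotone submodular and let $X\subseteq X'$. If an element has marginal values $a\ge a'\ge0$ at $X$ and $X'$, then
$$\phi(g(X)+a)-\phi(g(X))\ge\phi(g(X)+a')-\phi(g(X))\ge\phi(g(X')+a')-\phi(g(X')).$$
Feed the functions $F_u$ into the head and subtract $B$. By induction over the gates, this gives the required $F$. The floors are found by enumerating at most $k^h$ patterns per feature. ∎

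### A.3 Proof of Theorem 1

**Lemma 1.** *Let $G$ be monotone submodular with $G(\emptyset)=0$. Order a set $X$ as $o_1,o_2,\dots$, and put $d(o_i)=G(\{o_1,\dots,o_i\})-G(\{o_1,\dots,o_{i-1}\})$. Extend $d$ additively. Then $d\ge0$, $d(X)=G(X)$, and $G(X')\ge d(X')$ for all $X'\subseteq X$.*

*Proof.* The first two statements follow from monotonicity and telescoping. For the third, add the elements of $X'$ in the same order. Each has marginal value at least its $d$-value. ∎

A *greedy order* always takes next an element of largest marginal value. In such an order, $d(o_i)$ is non-increasing.

We use continuous greedy in the following form [8, 12]. Let $\widehat G(x)$ be the expected value of $G$ on a set that contains each option $o$ independently with probability $x_o$. Let $\mathcal P$ be a down-closed polytope in the unit cube that contains the unit vectors and admits polynomial-time linear optimization. In time polynomial in the input size and $1/\gamma$, one can find a random $x\in\mathcal P$ with
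$$\mathbb E\,\widehat G(x)\ge(1-1/e-\gamma)\max\{G(X):\mathbf 1_X\in\mathcal P\}.$$

**Lemma 2.** *If every cost in a selection instance is at most $\gamma^2M$, then a feasible set of expected value at least $(1-1/e-3\gamma)G^*$ can be found in time polynomial in the instance size and $1/\gamma$.*

*Proof.* Apply continuous greedy to the polytope of vectors $x\ge0$ that have sum at most one on each class and satisfy $\sum_oc_ox_o\le M$. Independently in each class, select at most one option, taking $o$ with probability $x_o$. Call the resulting set $X$.

Given $x$, we have $\mathbb E\,G(X)\ge\widehat G(x)$. To see this, fix the selected set $A$ outside one class. Sampling the options of that class independently gains at most $\sum_o x_o(G(A\cup\{o\})-G(A))$ in expectation, by submodularity. Our rule gains exactly this amount. Now change the sampling rule one class at a time.

If $M=0$, then $X$ is feasible and we are done. Otherwise, let $Z$ be the cost of $X$. Given $x$, we have $\mathbb EZ\le M$ and $\operatorname{Var}Z\le\sum_ox_oc_o^2\le\gamma^2M^2$. Hence $\mathbb E(Z/M-1)_+\le\gamma$.

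Take the weights $d$ of Lemma 1 for $X$. Sort $X$ by decreasing $d(o)/c_o$, with zero costs first, and let $X'$ be the longest prefix of cost at most $M$. If $Z>M$, this prefix costs at least $(1-\gamma^2)M$, so $d(X')\ge(1-\gamma^2)(M/Z)\,d(X)$. If $Z\le M$, then $X'=X$. In both cases $X'$ is feasible, so
$$(1-\gamma^2)G(X)\le G(X')\max(1,Z/M)\le G(X')+G^*(Z/M-1)_+.$$
Taking expectations gives
$$\mathbb E\,G(X')\ge\big((1-\gamma^2)(1-1/e-\gamma)-\gamma\big)G^*\ge(1-1/e-3\gamma)G^*.\qquad∎$$

**Lemma 3.** *Algorithm 2 returns a feasible set of expected value at least $(1-\gamma)^2(1-1/e-3\gamma)G^*$. Its running time is $2^{O(\gamma^{-3}\log(1/\gamma))}e^L$ times a polynomial in the instance size.*

*Proof.* A feasible set of a derived instance has at most one option per original class. Its original cost is at most $M'+\sum_j\kappa_j=M$, so it is feasible in the original instance. Every derived instance satisfies the hypothesis of Lemma 2. It therefore suffices to find one whose optimum is at least $(1-\gamma)^2G^*$.

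Put an optimal set in greedy order, with weights $d$. Let $A$ consist of its first $r$ options, or all of them if there are fewer. Let $M_0=M-\sum_{o\in A}c_o$. Each optimal option outside $A$ has weight at most $G^*/r$, and at most $\gamma^{-2}$ of them cost more than $\gamma^2M_0$. Delete these expensive options. The remaining set $X_1\supseteq A$ satisfies $d(X_1)\ge(1-\gamma)G^*$.

Say that $o\in X_1$ *survives* if no option of $A\setminus\{o\}$ has its class in the same bucket as the class of $o$. For a random hash function, this has probability at least $1-r/R=1-\gamma$. Hence, for some hash function, the set $X_2$ of survivors satisfies $G(X_2)\ge d(X_2)\ge(1-\gamma)^2G^*$.

The options of $A\cap X_2$ occupy distinct buckets. Let $J$ be these buckets, and let the caps be the costs of these options. Then $M'\ge M_0$. The options of $X_2\setminus A$ lie outside $J$, each costs at most $\gamma^2M'$, and together they cost at most $M'$. So $X_2$ is feasible in this derived instance.

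Finally, the number of choices of $J$ and the caps is at most $(R+1)^r(L+1)^r\le(R+1)^r\,r!\,e^{L+1}$. ∎

*Proof of Theorem 1.* The function $G$ in Algorithm 1 is monotone and submodular. Indeed, for any fixed set $S$ of patterns, $F(A\cup S)-F(A)$ is non-negative and non-increasing in $A$.

A feasible set $X$ yields an attack $\mathbf l$ with $\|\mathbf l\|_0\le m$ and $\Pi(\mathbf l)\supseteq\bigcup_{o\in X}\Pi(o)$. Therefore $C(\mathbf l)-B\ge G(X)$.

Let $\mathbf l^*$ be an optimal attack. For each shift, its restrictions to the blocks form a feasible set. The value of this set is $F$ applied to the patterns of $\Pi(\mathbf l^*)$ on uncut windows. Each window is cut by at most $h-1\le\gamma L$ of the $L$ shifts. Apply Lemma 1 to $F$ and $\Pi(\mathbf l^*)$, and average over the shifts. Some shift then has $G^*\ge(1-\gamma)(\mathrm{OPT}-B)$.

By Lemma 3, the ratio is at least
$$(1-\gamma)^3(1-1/e-3\gamma)\ge1-1/e-6\gamma\ge1-1/e-\varepsilon.$$
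There are $L=O(h/\varepsilon)$ shifts and at most $nk^L$ options per shift. Since $e^L\le k^{2L}$, the time bound follows. ∎

### A.4 Proof of Proposition 2

(a) It is NP-hard to approximate maximum coverage by $m$ sets within any constant above $1-1/e$ [15]. Create one position per set. Its original word has embedding zero, and its replacement has the indicator vector of the set. Use one coordinate filter per element, with zero bias and unit output weight, and put $b'=0$. Then $C$ counts the covered elements and $B=0$.

(b) Given a graph, create one position per edge $\{u,v\}$, with original embedding $\mathbf e_u$ and replacement $\mathbf e_v$. Use one coordinate filter per vertex, with zero bias and output weight $-1$. Let $b'$ be the number of vertices and let $m=n$. Then $C$ counts the vertices selected by no edge. These vertices form an independent set. Conversely, every independent set is avoided by some attack. Thus a constant-factor attack would approximate maximum independent set within a constant, which is NP-hard [20]. ∎

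### A.5 Proof of Theorem 2

We use two known results.

**Sparse formulas.** By the sparsification lemma [21] and the standard splitting of variables, ETH gives a constant $\delta_0>0$ with the following property. Satisfiability cannot be decided in time $O(2^{\delta_0\nu})$ for formulas with $\nu$ nonempty clauses, at most three literals per clause, and at most three occurrences per variable. Randomized ETH gives the same statement for bounded-error algorithms.

**Label cover [22, 23].** For each fixed $\eta>0$, a formula can be mapped in polynomial time to a simple bipartite graph with sides $U,U'$ and no isolated vertices, together with a map $\pi_e:\Sigma\to\Sigma'$ on every edge. The alphabet sizes depend only on $\eta$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction of them.

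The next lemma provides the inner encoding. Its gap is inversely proportional to the number of choices $P$, which is what produces the exponent $1/\varepsilon$.

**Lemma 4.** *Fix $\ell\ge1$ and let $P=4\ell$. From a sparse formula with $\nu$ clauses, one can construct a set $Y$ and nonempty families $\mathcal T_1,\dots,\mathcal T_P$ of subsets of $Y$. The construction takes time $O_\ell(2^{O(\nu/\ell)}\mathrm{poly}(\nu))$, and $|Y|,|\mathcal T_t|=O_\ell(2^{3\nu/\ell})$. With $\mu$ the uniform measure on $Y$, the following hold.*

*(i) Every set in every family has measure $1/P$. Each point lies in sets from at most two families.*

*(ii) If the formula is satisfiable, some choice of sets $T_t\in\mathcal T_t$ covers $Y$.*

*(iii) Otherwise, every such choice has $\mu(\bigcup_tT_t)\le1-1/(4P)$.*

*Proof.* **Layout.** Distribute the clauses evenly among $\ell$ rows. The *type* of a variable is the list of rows of its occurrences, so there are at most $(\ell+1)^3$ types. Distribute the variables of each type evenly among $\ell$ columns. Place each occurrence in the cell given by the row of its clause and the column of its variable. A cell receives at most $3\lceil\nu/\ell\rceil/\ell+3(\ell+1)^3$ occurrences, which is at most
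$$d=\lceil3\nu/\ell^2\rceil+3+3(\ell+1)^3.$$
Give each cell $d$ bits, with a separate bit for each of its occurrences. Identify $\mathbb F_2^d$ with the field of size $2^d\ge2\ell$.

Take a Reed–Solomon code of length $2\ell$ and dimension $\ell$ over this field. The code is linear. Any $\ell$ coordinates can be prescribed freely, and they determine the codeword.

Enlarge the grid to $2\ell\times2\ell$. A codeword is *admissible for row* $i\le\ell$ if its first $\ell$ symbols satisfy the clauses of that row, where each occurrence takes its variable's value from its own bit. It is *admissible for column* $j\le\ell$ if its first $\ell$ symbols give equal bits to all occurrences of each variable of that column. For the other rows and columns, every codeword is admissible. Each row and each column has between $1$ and $2^{d\ell}=O_\ell(2^{3\nu/\ell})$ admissible codewords.

**Agreement.** Let $Q$ be a matrix with admissible rows and $Q'$ a matrix with admissible columns.

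If the formula is satisfiable, we can take $Q=Q'$. Write a satisfying assignment into the $\ell\times\ell$ grid, extend its rows to codewords, and then extend all $2\ell$ columns. The new rows are linear combinations of the old ones, so they are codewords too.

Conversely, suppose that $Q$ and $Q'$ differ in at most $\ell$ cells. Then they agree on $\ell$ whole rows and on $\ell$ whole columns. The columns of $Q'$ are codewords, so every row of $Q'$ is a linear combination of the $\ell$ common rows. Hence every row of $Q'$ is a codeword. It agrees with the corresponding row of $Q$ in $\ell$ places, so $Q=Q'$. The upper left block then describes a consistent assignment satisfying every clause. Thus, for an unsatisfiable formula, $Q$ and $Q'$ differ in more than $\ell$ cells.

**Sets.** Let $Y=[2\ell]\times[2\ell]\times\mathbb F_2^d\times\mathbb F_2$. Make one family for each row and each column. An admissible codeword $a$ for row $i$ contributes the set
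$$\{(i,j,\xi,\langle\xi,a_j\rangle):j\in[2\ell],\ \xi\in\mathbb F_2^d\}.$$
An admissible codeword $a'$ for column $j$ contributes the set
$$\{(i,j,\xi,1+\langle\xi,a'_i\rangle):i\in[2\ell],\ \xi\in\mathbb F_2^d\}.$$
Property (i) is immediate. If $Q_{ij}=Q'_{ij}$, all points over the cell $(i,j)$ are covered, which gives (ii). If $Q_{ij}\ne Q'_{ij}$, the two inner products differ for half of all $\xi$, and a quarter of the points over the cell are uncovered. For an unsatisfiable formula, the uncovered measure is therefore at least
$$\ell\cdot\frac14\cdot\frac1{4\ell^2}=\frac1{4P}.$$
This gives (iii). The field, the codewords and the sets can all be constructed by enumeration within the stated time. ∎

*Proof of Theorem 2.* We first treat $h=2$ and $s=1$. For $\varepsilon\le1/200$, set
$$\ell=\Big\lfloor\frac1{200\varepsilon}\Big\rfloor\ge\frac1{400\varepsilon},\qquad P=4\ell,\qquad\Delta=16P,\qquad\eta=\frac1{200P\Delta^2(P+1)^2}.$$
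Apply both Lemma 4 and the label cover reduction to the given sparse formula.

**The document.** Each $u\in U$ has a *segment* of consecutive positions $(u,0),\dots,(u,P)$. The replacements at $(u,0)$ are the labels $a\in\Sigma$. For $t\ge1$, the replacements at $(u,t)$ are the pairs $(a,T)\in\Sigma\times\mathcal T_t$. Original words have embedding zero, and every replacement at every position has its own unit vector. Set $m=n$.

**The network.** A random *star* $\sigma$ is drawn as follows. Choose $v\in U'$ with probability proportional to its degree. Then choose $\Delta$ independent uniform edges $e_i=(u_i,v)$ at $v$. Independently, draw a uniform function $\chi:\Sigma'\to[\Delta]$ and a uniform point $y\in Y$.

The network has one filter for each triple $(\sigma,\chi,y)$, and its output weight is the probability of that triple. Say that a label $a$ *matches at* $u$ if $u_i=u$ and $\chi(\pi_{e_i}(a))=i$ for some $i$. The filter has the following weights.

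- Its left slot gives weight $1$ to a replacement at $(u,t)$ if the label of the replacement matches at $u$.
- Its right slot gives weight $1$ to a replacement $(a,T)$ at $(u,t)$, with $t\ge1$, if $a$ matches at $u$ and $y\in T$.
- All other weights are $0$, and the bias is $-1$.

After the ReLU, the filter outputs $1$ on a window if both slots contribute $1$, and it outputs $0$ otherwise. In the first case we say that it *fires*. It never fires across two segments, because the right slot ignores the positions $(u,0)$.

With $b'=0$, the score $C(\mathbf l)$ is the probability that a random filter fires somewhere. Assumptions (A2) and (A3) hold, $B=C(\mathbf 0)=0$, and $0\le C\le1$.

**Completeness.** Suppose the formula is satisfiable. Take a labeling that satisfies all edges, and take sets $T_1,\dots,T_P$ that cover $Y$. Use these sets in every segment, and use the label of $u$ throughout segment $u$.

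Consider a filter $(\sigma,\chi,y)$. Let $b$ be the label of the center of $\sigma$, and put $i=\chi(b)$. The label of $u_i$ matches at $u_i$, and $y\in T_t$ for some $t$. So the filter fires on the window ending at $(u_i,t)$. Hence $\mathrm{OPT}=1$.

**Soundness.** Suppose the formula is unsatisfiable. We show that every attack satisfies
$$C(\mathbf l)\le1-\frac1e-\frac1{25P}\le1-\frac1e-2\varepsilon.\tag{3}$$
By (A3), we may assume that every word is replaced. Let $\Lambda_u$ be the set of labels used in segment $u$, so that $1\le|\Lambda_u|\le P+1$. Call a star *good* if the sets $\pi_{e_i}(\Lambda_{u_i})$, $i\in[\Delta]$, are pairwise disjoint.

Let $\theta$ be the probability that the first two of these sets intersect. Label each $u\in U$ uniformly from $\Lambda_u$. Independently, label each $v\in U'$ by choosing a uniform edge $e'=(u',v)$ and applying $\pi_{e'}$ to a fresh uniform element of $\Lambda_{u'}$. This labeling satisfies an expected fraction of at least $\theta/(P+1)^2$ of the edges. Therefore $\theta\le(P+1)^2\eta$, and
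$$\Pr[\sigma\text{ is not good}]\le\Delta^2\theta\le\frac1{200P}.\tag{4}$$

Fix a good star. Its edges are distinct, and so are the vertices $u_i$, since the graph is simple. The filter can fire only in their segments. Let $p_i(y)$ be the probability over $\chi$ that it fires in segment $u_i$.

Let $b_0,\dots,b_P$ be the images under $\pi_{e_i}$ of the labels in this segment, and let $T_1,\dots,T_P$ be its sets. The filter fires on the window ending at $(u_i,t)$ exactly when
$$y\in T_t\quad\text{and}\quad\chi(b_{t-1})=\chi(b_t)=i.$$
By Lemma 4(i), $p_i(y)\le2/\Delta$. We also claim that
$$\mathbb E_y\,p_i(y)\le\frac1\Delta\Big(1-\frac1{4P}\Big).\tag{5}$$
If all the $b_t$ are equal, the left side is $\mu(\bigcup_tT_t)/\Delta$, and Lemma 4(iii) applies. Otherwise, $b_{t-1}\ne b_t$ for some $t$. The filter fires on that window with probability $1/(P\Delta^2)$, and on each other window with probability at most $1/(P\Delta)$. The sum of these bounds is $(P-1+1/\Delta)/(P\Delta)$, which again gives (5).

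For fixed $y$, the firing events of the $\Delta$ segments depend on disjoint sets of values of $\chi$, so they are independent. We use the inequality $1-p\ge e^{-p(1+p)}$ for $0\le p\le1/2$, followed by Jensen's inequality and (5):
$$\begin{aligned}\Pr[\text{the filter never fires}\mid\sigma]&=\mathbb E_y\prod_{i=1}^{\Delta}(1-p_i(y))\\&\ge\exp\Big(-\Big(1+\frac2\Delta\Big)\Big(1-\frac1{4P}\Big)\Big)\\&\ge\exp\Big(-1+\frac1{8P}\Big)\ge\frac1e+\frac1{22P}.\end{aligned}$$
Together with (4) and $1/22-1/200>1/25$, this proves (3).

**Running time.** For fixed $\varepsilon$, the number of positions and the number of pairs $(\sigma,\chi)$ are polynomial in $\nu$. By Lemma 4, there is thus an absolute constant $a$ such that $N$, $k^hN$, the construction time and the time to evaluate $C$ are all at most
$$2^{a\nu/\ell}\,\mathrm{poly}_\varepsilon(\nu)\le2^{400a\varepsilon\nu}\,\mathrm{poly}_\varepsilon(\nu).\tag{6}$$
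By completeness and (3), an attack with ratio $1-1/e-\varepsilon$ decides satisfiability. If it meets the time bound in the theorem, the total time is at most $2^{400a(c+\varepsilon_0)\nu}\mathrm{poly}_\varepsilon(\nu)$. This contradicts ETH once $400a(c+\varepsilon_0)<\delta_0$.

Now suppose the attack is randomized. Since $C\le1$, on a satisfiable instance its score exceeds $1-1/e-2\varepsilon$ with probability at least $\varepsilon$. Repeating it $O(1/\varepsilon)$ times contradicts randomized ETH.

**Part (a) for all $s<h$.** Move the positions above to $1,1+s,1+2s,\dots$. Fill the gaps, and pad the end, with words that have embedding zero and no replacements. Put the two halves of each filter in slots $1$ and $s+1\le h$, with zeros in the other slots. The score is unchanged, and the size grows by a factor depending only on $h$.

**Part (b).** Let $g=\lfloor h/2\rfloor$. Let $K$ be the largest number of replacements at a position of the basic construction, and let $\kappa=\lceil K^{1/g}\rceil$. Replace each old position by a group of $g$ positions, each with $\kappa$ replacements. Again, original words have embedding zero and each replacement has its own unit vector. Encode the replacements of the old position injectively by strings in $[\kappa]^g$.

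The first layer has kernel size $g$, stride one, and one channel per old replacement. This channel adds the $g$ coordinates that spell the encoding, subtracts $g-1$, and applies a ReLU. On a group, the layer outputs the old embedding of the encoded word, or zero if no word is encoded. On all other windows, it outputs zero.

The second layer has kernel size $h-g+1\ge g+1$ and stride one. It applies the old filters in slots $1$ and $g+1$, with the end of the document padded as before. The receptive field is $h$, the baseline is zero, and the attainable scores are unchanged. Now $k=\kappa+1\le3K^{1/g}$ and $h\le3g$, so $k^h\le3^hK^3$. Hence (6) still holds with an absolute constant $a$, with a polynomial factor that may also depend on $h$. The same contradiction follows. ∎

### A.6 Proof of Proposition 3

The rounding step relies on the following lemma.

**Lemma 5.** *Let $S$ be a sum of independent Bernoulli variables $t_b$, with variance $\sigma^2>0$, and let $K$ be a most likely value of $S$. Let $\mathcal E$ be an event that prescribes $t_b$ for all $b\in I$, and put $\lambda=\sum_{b\in I}\operatorname{Var}t_b$. Then, for an absolute constant $c_0$,*
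$$\Pr[\mathcal E\mid S=K]\le\Pr[\mathcal E]+c_0\lambda/\sigma^2.$$

*Proof.* Taking $c_0\ge2$, we may assume that $\lambda\le\sigma^2/2$. Write $S=S_I+S'$, where $S_I$ is the sum over $I$. Then $S'$ has variance $\rho^2\ge\sigma^2/2$. Let $g$ be its probability mass function, with maximum $q=g(j_0)$, and let
$$D=\max_j|g(j+1)-2g(j)+g(j-1)|.$$

We first show that $D\le c_1q/\rho^2$ for an absolute constant $c_1$. If $\rho\le1$, this follows from $D\le2q$. Suppose $\rho>1$. For $|\xi|\le\pi$,
$$|\mathbb Ee^{\mathrm i\xi S'}|\le e^{-2\rho^2\sin^2(\xi/2)}\le e^{-2\rho^2\xi^2/\pi^2}.$$
Fourier inversion gives $D\le\frac1{2\pi}\int\xi^2e^{-2\rho^2\xi^2/\pi^2}\,d\xi=O(\rho^{-3})$. Chebyshev's inequality gives $q=\Omega(1/\rho)$, and the bound follows.

The two first differences of $g$ next to $j_0$ have opposite weak signs, so each has magnitude at most $D$. Summing differences gives $g(j_0+z)\ge q-Dz^2$ for every integer $z$. Also, some integer $j_1$ satisfies $\mathbb E(S_I-j_1)^2\le2\lambda$, as one sees by drawing $j_1$ as an independent copy of $S_I$. Therefore
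$$\Pr[S=K]\ge\Pr[S=j_0+j_1]=\mathbb E\,g(j_0+j_1-S_I)\ge q\,(1-4c_1\lambda/\sigma^2).$$
On the other hand, $\Pr[\mathcal E,\,S=K]\le q\Pr[\mathcal E]$. Hence $\Pr[\mathcal E\mid S=K]\,(1-4c_1\lambda/\sigma^2)\le\Pr[\mathcal E]$, which proves the lemma. ∎

*Proof of Proposition 3.* **Reduction to coverage.** The windows are disjoint, so we may use them as classes. The options are the patterns, with costs in $\{0,\dots,h\}$. With $G=F$ and budget $m$, we have $G^*=\mathrm{OPT}-B$. As before, a feasible set $X$ gives an attack of score at least $B+G(X)$.

Here $G$ is a weighted coverage function. For filter $j$, list its floor and its distinct larger values as $\tau_0<\tau_1<\cdots$. For each $i\ge1$, create an item of weight $w'_j(\tau_i-\tau_{i-1})$. It is covered by the patterns on which the filter reaches $\tau_i$. Write $w_\omega$ for the weight of an item $\omega$.

**Enumeration.** Let $r=\lceil e(2c_0h+h^2)\rceil$. Every feasible set of at most $r$ options is a candidate output. In addition, we extend each feasible set $A$ of exactly $r$ options as follows, and we return the best candidate.

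Put $\theta=G(A)/r$. Delete the items covered by $A$ and the classes met by $A$. Then delete every option that covers remaining weight greater than $\theta$. Add an empty option of cost zero to each class, and let $M$ be the remaining budget.

**Relaxation.** Maximize
$$\sum_\omega w_\omega\min\Big(1,\sum_{o\text{ covers }\omega}x_o\Big)$$
over all $x$ that form a probability distribution on each class and have expected total cost at most $M$. This is a linear program. Let $\Lambda$ be its value. Sampling the classes independently covers expected weight at least $(1-1/e)\Lambda$, because $1-e^{-z}\ge(1-1/e)\min(1,z)$ for $z\ge0$.

The expected covered weight is linear in the distribution of any one class. One class at a time, maximize it while preserving the expected cost of that class. A vertex solution uses at most two options. If they have equal costs, keep the better one.

Each class $b$ that remains random is now described by a Bernoulli variable $t_b$, equal to $1$ for its costlier option. Group these classes by the difference $\delta\in[h]$ between their two costs. Let $\sigma_\delta^2$ be the variance of the sum of the $t_b$ in group $\delta$, and ignore empty groups.

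**Rounding.** Condition the sum in each group on a most likely value. For a sum of independent Bernoulli variables, such a value is within one of the mean [24]. So every outcome now has cost at most $M+h^2$.

For an item $\omega$, let $I_\omega$ be the set of random classes in which exactly one of the two options covers $\omega$. The event that $\omega$ is uncovered is either impossible or prescribes $t_b$ for $b\in I_\omega$. Let $\lambda_{\omega,\delta}$ be the sum of $\operatorname{Var}t_b$ over the classes of $I_\omega$ in group $\delta$.

The groups remain independent after conditioning. By Lemma 5, the probability that $\omega$ is uncovered therefore rises by at most $c_0\sum_\delta\lambda_{\omega,\delta}/\sigma_\delta^2$. Each option covers weight at most $\theta$, so
$$\sum_\omega w_\omega\lambda_{\omega,\delta}\le2\theta\sigma_\delta^2.$$
Thus conditioning loses at most $2c_0h\theta$ in expectation.

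Fix the variables one at a time by the method of conditional expectations. The required probabilities are computed from distributions of Bernoulli sums, which dynamic programming gives in polynomial time. Finally, remove at most $h^2$ options of positive cost to meet the budget. This loses at most $h^2\theta$. Together with $A$, the resulting set has value at least
$$G(A)+(1-1/e)\Lambda-(2c_0h+h^2)\theta\ge(1-1/e)\big(G(A)+\Lambda\big).$$

**Choice of $A$.** An optimal set with at most $r$ options is found by the enumeration. Otherwise, let $A$ be the first $r$ options of an optimal set in greedy order. Every other optimal option has marginal value at most $G(A)/r$ on $A$, so none of them is deleted. Hence $\Lambda\ge G^*-G(A)$, and the ratio is $1-1/e$.

There are $(nk^h)^{O(h^2)}$ choices of $A$, and each takes time $\mathrm{poly}(N,k^h)$. The total is $N^{O(h^3)}$. ∎

### A.7 Proof of Proposition 4

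(a) Treat each coordinate of each $\mathbf M\mathbf v_t$ as a feature on a one-word window, with its own pooling unit. The unrolled recurrence (2) is then a head as in Definition 2. Claim 1 and Theorem 1 apply with $h=1$. In this case Algorithm 1 has $L=1$, which gives the stated running time.

For hardness, use the embeddings from the proof of Proposition 2(a). Take $\mathbf A=\mathbf M=\mathbf I$, $\mathbf b=\mathbf h_0=\mathbf 0$, $\mathbf y=\mathbf 1$ and $\phi(z)=\min(1,z)$. Then $C$ counts the covered elements and $B=0$.

(b) Let $H_t(j)$ be the set of states reachable after $t$ words with at most $j$ replacements. Put $H_t(-1)=\emptyset$, and $H_0(j)=\{\mathbf h_0\}$ for $j\ge0$. Let $\psi_{t,p}$ be the state update when choice $p$ is made at position $t$. Then
$$H_t(j)=\psi_{t,0}(H_{t-1}(j))\ \cup\ \bigcup_{p\ne0}\psi_{t,p}(H_{t-1}(j-1)).$$
Each $\psi_{t,p}$ is either non-decreasing or non-increasing. So the minimum and maximum of $H_t(j)$ are among the images of the minima and maxima of the two earlier sets, and they are found with at most $2k$ evaluations. The output is linear in the final state, so its optimum is attained at the minimum or the maximum of $H_n(m)$. Following back-pointers recovers an optimal attack. ∎
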